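# Logarithmic memory sustains interior payoffs exactly in iterated games

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a player earns only $\epsilon$ more than her minmax payoff, the usual punishments last about $1/\epsilon$ rounds and must be remembered in full. We show that a memory of order $\ln(1/\epsilon)$ is enough. Consider a finite game of $n\ge2$ players, each with at least two actions, repeated with perfect monitoring and a common discount factor $\delta$. Take a payoff vector in the interior of the feasible set that exceeds every mixed minmax value by at least $\epsilon\le1/2$. For all $\delta\ge1-\epsilon^K$, it is the exact payoff of a subgame-perfect equilibrium that looks back at most $K\ln(1/\epsilon)$ rounds. The constant $K$ depends only on the game and on a lower bound for the distance from the vector to the boundary of the feasible set. No commitment, calendar, communication or public randomization is used. The Rock-Paper-Scissors game shows that the logarithmic order cannot be improved.

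## I. INTRODUCTION

The folk theorem is the basic explanation of cooperation among self-interested players. Under a dimension condition, patient players can sustain any feasible payoff that gives each of them more than her minmax value [1, 2]. Its strategies may consult the entire past. Much of the theory of direct reciprocity, in contrast, concerns players who look back only a few rounds [3]. One would like to know how much memory the folk theorem needs.

The difficulty is clearly visible in the Rock-Paper-Scissors (RPS) game. Bi and Zhou [4] showed that a player who commits to a *cooperation-trap* strategy can draw a rational opponent into cooperation. Her threat is to play at random for a number of rounds, and this number grows like the inverse of the opponent's gain from cooperation.

The reason is general. A punishment that removes $\epsilon$ per round must last about $1/\epsilon$ rounds, and random play leaves no evident mark of when it began or whom it is aimed at. Without commitment there is a further obstacle. The punishers must be willing to randomize, and the standard ways of arranging this [1, 5] audit the whole punishment afterwards.

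In this paper we show that a window of length $O(\ln(1/\epsilon))$ overcomes both obstacles, in any finite game in which every player has at least two actions. The result concerns payoffs at a fixed distance from the boundary of the feasible set. These payoffs are attained exactly, with one memory length for all discount factors close to one.

The closest earlier result is the bounded memory folk theorem of Barlo, Carmona and Sabourian [6]. They showed that payoffs above the minmax level, including the mixed one, can be *approximated* by subgame-perfect equilibria with some finite memory and no calendar. Lehrer [7] and Sabourian [8] had studied bounded memory without discounting. Mailath and Olszewski [9] obtained essentially strict equilibria, using calendar time in general, and Hörner and Olszewski [10] treated imperfect public monitoring. For interior payoffs, our theorem replaces the approximation in [6] by equality and gives the optimal worst-case order of the memory in $\epsilon$. We know of no earlier result of either kind for general finite games in this setting.

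Several ingredients are borrowed. Recognizable action sequences serve as markers in [6]. Making punishers indifferent through later rewards goes back to [1]. Letting one player's randomization set another's continuation payoff comes from belief-free equilibria [11, 12]. The lottery tickets of Sec. II D adapt Li's martingale for pattern occurrence [13]. Here they replace the audit of a long punishment by fair bets that expire after logarithmically many rounds.

## II. THE ITERATED GAME

There are $n\ge2$ players. Player $k$ has a finite action set $A_k$ with at least two actions, two of which we call $0$ and $1$. Let $A=\prod_kA_k$. We write $\mathbf 0$ and $\mathbf 1$ for the profiles in which everybody plays $0$ and $1$, respectively. Payoffs are scaled so that $u_k:A\to[0,1]$. The feasible set $\mathcal F$ is the convex hull of $u(A)$.

The minmax value of player $k$ is
$$v_k=\min_{\pi}\max_{c_k}u_k(c_k,\pi),$$
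where the other players randomize independently. We fix a minimizer $\pi^k=(\pi^k_j)_{j\ne k}$.

The game is played in rounds $t=1,2,\dots$. Everybody sees the realized actions, but not the probabilities behind them. Player $k$ receives $(1-\delta)\sum_t\delta^{t-1}\mathbb E\,u_k(c_t)$. A strategy has *memory length* $m$ if it prescribes the same mixed action after any two histories of length at least $m$ whose last $m$ profiles agree. Deviations may use unlimited memory.

**Theorem 1.** *For every such game and every $\eta>0$ there is a constant $K$ with the following property. Let $0<\epsilon\le1/2$, and let $x$ satisfy*
$$x+[-\eta,\eta]^n\subset\mathcal F,\qquad x_k\ge v_k+\epsilon\quad\text{for all }k.$$
*Then for every $\delta\in[1-\epsilon^K,1)$ there is a subgame-perfect equilibrium with payoff exactly $x$ and memory length at most $K\ln(1/\epsilon)$.*

In particular, take any compact subset of the interior of the feasible and individually rational set. A single memory length sustains every point of it exactly, for all $\delta$ close to one.

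We first show that the logarithm is needed, and then construct the equilibrium.

### A. Short memory in the Rock-Paper-Scissors game

As in [4], players X and Y receive $a>1$ for a win, $1$ for a tie and $0$ for a loss. Both minmax values equal $g_0=(1+a)/3$.

**Theorem 2.** *For each $a>1$ there is $\kappa_0>0$ with the following property. Let $0<\epsilon\le1/2$ and $1-\epsilon\le\delta<1$. Suppose that X's strategy has memory length $m$ and that Y plays a best response. If X earns at least $g_0+\beta$ and Y earns at most $g_0+\epsilon$, then $37^m\ge\kappa_0\beta/\epsilon$.*

*Proof.* For a mixed action $p$ of X, put $e(p)=\max_bu_Y(p,b)-g_0$. The three numbers $u_Y(p,b)$ have mean $g_0$, and the payoff matrix is invertible. Hence $\|p-\mathrm{unif}\|_1\le\kappa\,e(p)$ for a constant $\kappa=\kappa(a)$.

Let $W(\omega)$ be Y's optimal continuation payoff after the history $\omega$. It takes finitely many values. Its minimum is $g_0+e_0$, with $0\le e_0\le\epsilon$. Put
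$$y(\omega)=e_0+\frac{W(\omega)-g_0-e_0}{1-\delta}\ \ge e_0 .$$
If X plays $p$ after $\omega$, the Bellman equation reads
$$y(\omega)=\max_b\Big\{u_Y(p,b)-g_0+\delta\sum_{b'}p(b')\big[y(\omega\,(b',b))-e_0\big]\Big\}.$$
This gives $e(p)\le y(\omega)$. Replacing the maximum by the mean over $b$ gives, for every profile $(b',b)$,
$$y(\omega)\ge\tfrac{\delta}{3}\,p(b')\,\big[y(\omega\,(b',b))-e_0\big].$$
If $\kappa y(\omega)\le1/6$, then every $p(b')$ is at least $1/6$. In that case $y$ grows by a factor of at most $37$ in the next round.

Suppose that $\kappa\,37^m\epsilon\le1/6$. Start from a history with $y=e_0$ and append any $m$ profiles. We find that X is within $\kappa\,37^m\epsilon$ of uniform play after every history of length at least $m$. The first $m$ rounds have total weight at most $m\epsilon$, so $\beta\le a\epsilon(m+\kappa\,37^m)$, which gives the claim. If instead $\kappa\,37^m\epsilon>1/6$, the claim follows from $\beta\le a$. ∎

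For $a\ne2$ the feasible set is a triangle with centroid $(g_0,g_0)$. Fix $\beta>0$ so that $(g_0+\beta,g_0)$ lies inside it. By Theorems 1 and 2, the least memory length with which sufficiently patient players can sustain $(g_0+\beta,g_0+\epsilon)$ is $\Theta(\ln(1/\epsilon))$ as $\epsilon\to0$.

### B. Balances and parameters

We now prove Theorem 1. Constants in $O(\cdot)$ depend only on the game and on $\eta$.

We shall fix a vector $g$ close to $x$ and attach to every history $\omega$ a bounded vector $h(\omega)$, its *balance*. For every player $k$ and every action $c_k$, we shall verify that
$$\mathbb E\big[u_k(c)-g_k+\delta h_k(\omega c)\,\big|\,c_k\big]\le h_k(\omega),\tag{1}$$
with equality whenever $c_k$ is prescribed with positive probability. The expectation is over the prescribed actions of the others. Summing (1) over rounds shows that the strategies are subgame perfect, with continuation payoff $g+(1-\delta)h(\omega)$.

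Put $s=\lceil2+2(|A|+4)/\eta\rceil$ and $C=s+4$. If $n\ge3$, put $q=0$. If $n=2$, define
$$\chi_0=0,\qquad\theta_i=\min\{1,\chi_i/2\},\qquad\chi_{i+1}=\chi_i+(1-\theta_i)\frac\epsilon2+\theta_i\frac\eta2,\tag{2}$$
and let $q$ be the first index with $\chi_q\ge C$. The sequence has $\chi_1=\epsilon/2$, grows by a factor of at least $1+\eta/4$ while it is below $2$, and grows by $\eta/2$ per step afterwards. Hence $q=O(\ln(1/\epsilon))$.

Let $\ell$ be the least even integer that is at least $K_1\ln(1/\epsilon)$, where $K_1$ is a large constant. Set
$$\tau=e^{-\ell},\qquad\gamma=\tau^n|A|^{-2\ell-1},\qquad\Gamma=\frac{4\ell+4}{\gamma},\qquad H=\ell+\Gamma,$$
$$Z=\lceil H+(H+1)\Gamma\rceil+2\ell,\qquad\lambda=\max\{3\ell,\lceil\log_2(Z^n|A|)\rceil\},$$
$$J=\lambda(s+1),\qquad B=q+1+J+Js+\ell+1 .$$
Then $e^\ell\le Z\le e^{O(\ell)}$ and $2\ell<B=O(\ell)$. For large $K_1$ we have
$$\ell\ge4(q+s+4),\qquad n\tau\le\epsilon/4,\qquad Z\ge8B .$$
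We assume that
$$1-\delta\le\frac{\min\{\epsilon,\eta\}}{4ZB}.\tag{3}$$
This follows from $1-\delta\le\epsilon^K$ when $K$ is large, and it implies $\delta^{2\ell+2}\ge1/2$.

The initial balance of every player is $\ell$, and we put $g_k=x_k-(1-\delta)\ell$. The payoff of the equilibrium will therefore be exactly $x$. By (3),
$$g_k\ge v_k+3\epsilon/4,\qquad|g_k-x_k|\le\eta/4,\qquad|u_k-g_k|\le1 .$$

For each sign vector $\varsigma\in\{\pm1\}^n$, choose a word $M_\varsigma$ of $s$ profiles that begins with $\mathbf 0\mathbf 1$ and satisfies
$$\varsigma_k\sum_{c\in M_\varsigma}\big(g_k-u_k(c)\big)\ge2\quad\text{for all }k.\tag{4}$$
To obtain one, take a distribution on $A$ with payoff $x-\eta\varsigma$ and round it to $s-2$ profiles. The left side of (4) is then at least $(s-2)\eta/2-|A|-2\ge2$. We write $M_+$ for the word whose signs are all positive.

For each player $k$, also fix a profile $c^k$ with $u_k(c^k)\le x_k-\eta\le g_k-\eta/2$.

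### C. Signals and the order of play

A player *signals* in round $t$ if she used one action throughout rounds $t-\ell,\dots,t-1$ and uses a different one in round $t$. An *alert* is a round in which at least two players signal if $n\ge3$, or at least one if $n=2$. A *reset* is an alert with no alert in the preceding $\ell-1$ rounds. Time $0$ counts as an alert and a reset.

If $n=2$, the *caller* of a reset is the lowest-numbered player who signals in it (player 1 at time $0$). If $n\ge3$, there is no caller.

**Lemma 1.** *Suppose that every player other than $k$ uses a constant action in rounds $t+1,\dots,t+2\ell$ and a different action in round $T=t+2\ell+1$. Then one of the rounds $t+1,\dots,T$ is a reset, whatever $k$ does.*

*Proof.* Round $T$ is an alert, and only $k$ can signal in rounds $t+2,\dots,T-1$. If none of the $\ell-1$ rounds before $T$ is an alert, then $T$ is a reset. Otherwise $n=2$ and $k$ signals in one of these rounds. Her signals are at least $\ell$ rounds apart, so that round is a reset. ∎

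Fix a map from $\{0,1\}^\lambda$ onto $\{C,\dots,Z\}^n\times A$, so that every string *denotes* a pair $(z,c)$. For each pair, choose one string that denotes it, called its *code*.

Every reset opens a *block* of $B$ rounds, with five parts.

1. *Ramp* ($q$ rounds, absent if $n\ge3$). The caller $k$ plays $c^k_k$. Any action of the other player is admissible.
2. *Draw* (one round). Any profile is admissible.
3. *Label* ($J$ rounds). A string of $\lambda$ bits is written. Each bit consists of the profile $\mathbf 0$ or $\mathbf 1$, followed by $M_+$. Either value of the bit is admissible.
4. *Transfer* ($Js$ rounds). Let $(z,c)$ be the pair denoted by the string that was actually written. Put $\varsigma_k=-1$ if $z_k>Z/2$ and $\varsigma_k=+1$ otherwise. The word $M_\varsigma$ is played $J$ times.
5. *Call* ($\ell+1$ rounds). The profile $\mathbf 0$ is played $\ell$ times, followed by $\mathbf 1$.

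A round that does not fit this description is a *breach*. It ends the block and starts a *spell* of punishment, which lasts until the next reset. The *age* of a spell is the number of rounds played after the breach. If the breach is itself a reset, the spell ends at age $0$. A spell is *late* if its breach occurred in the call.

Each breach has a *culprit*. Suppose first that a bit was due. If $n\ge3$ and all players but one played the same bit, the remaining player is the culprit; otherwise we name player 1. In any other round, the culprit is the lowest-numbered player whose action does not fit. For $n=2$ the name of the culprit will have no effect.

These rules use only the caller and the actions since the last reset. They do not refer to the string that the players *intended* to write. This is what will keep the memory bounded.

**Lemma 2.** *(i) As long as there is no breach, the next reset is the last round of the block. (ii) A spell that is not late can end only at an age greater than $\ell/2$.*

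*Proof.* Let $t_0$ be the reset that opened the block. There is no further reset before round $t_0+\ell$.

Throughout the label and the transfer, the pair $\mathbf 0\mathbf 1$ recurs at intervals of at most $s+1$. Since $\ell/2\ge q+s+4$, no player can be constant over $\ell/2$ consecutive rounds that lie between $t_0$ and the end of the transfer and precede any breach.

Without a breach, therefore, nobody signals from round $t_0+\ell$ until the last round of the call, in which everybody signals. As $B>2\ell$, that round is a reset. This proves (i).

For (ii), let the breach occur in round $t_1$, before the call. Suppose that the next reset $t$ satisfies $t_1\le t\le t_1+\ell/2$. A player who signals in round $t$ is constant in rounds $t-\ell,\dots,t_1-1$. There are at least $\ell/2$ of these rounds, and $t-\ell\ge t_0$. This is a contradiction. ∎

### D. Punishment with finite memory length

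Let $\Pi_j=\{\pi^k_j:k\ne j\}$. Choose $d\in(0,1)$ so that distinct members of each $\Pi_j$ are more than $6d$ apart in the maximum norm. Let $r=K_2\ell$, where the integer constant $K_2$ is so large that
$$\frac{2\ell+2}{r}\le d,\qquad2|A|\,H\,e^{-rd^2/2}\le e^{-\ell}.\tag{5}$$
Since $H=e^{O(\ell)}$, we can choose $K_2$ independently of $K_1$. We take $K_1$ large enough that $\tau\le d/2$.

**Actions.** In a spell with culprit $i$, the *record* $f_j$ of player $j$ is the empirical distribution of her last $r$ actions. In forming it, each round up to and including the breach is counted as the mixed action $\pi^i_j$. For $j=i$, a fixed member of $\Pi_i$ is used instead.

If $f_j$ is within $2d$ of some $\pi\in\Pi_j$, player $j$ plays
$$\tilde\pi=(1-\tau)\pi+\tau\cdot\mathrm{unif}.$$
Otherwise she plays uniformly. Thus each player reads from her own past which mixed action to use. When all the others play $\tilde\pi^k$, every action of player $k$ earns at most
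$$v_k+n\tau\le g_k-\epsilon/2.\tag{6}$$

**Reserves.** The first part of the balance provides for two rare events: the others may end the spell, or their records may drift.

Say that a player *warns* if the age exceeds $\ell/2$ and her latest action differs from the $\ell/2$ actions before it, those being all equal. Put
$$G_k=\ell\cdot 1[\text{some }j\ne k\text{ warns}]+H\cdot 1[\,\|f_j-\pi^k_j\|>d\text{ for some }j\ne k\,].$$
Given a history $\omega=\omega_0$ in the spell, let $\omega_1,\omega_2,\dots$ be its extensions when the others play $\tilde\pi^k$ independently in every round, resets being ignored. Write $\mathbb E^k$ for the corresponding expectation. Define
$$\Phi_k(\omega)=\sum_{t=0}^{r-1}\mathbb E^kG_k(\omega_t),\qquad
\phi_k=\min\big\{H,\ \Phi_k+\ell\cdot 1[\text{late, and age}\le\ell]\big\}.$$
Neither quantity depends on $k$'s own actions in the spell. The number $\alpha_k=\mathbb E^kG_k(\omega_r)$ does not depend on $\omega$, and
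$$\mathbb E^k\Phi_k(\omega_1)\le\Phi_k(\omega)+\alpha_k.\tag{7}$$

To estimate these quantities, start at age $0$ with the records of the others equal to $\pi^k$. Let $\rho<1$ bound all action probabilities in the non-pure members of the sets $\Pi_j$. A player who uses $\tilde\pi$ warns at a given time with probability at most
$$\sum_b\tilde\pi(b)^{\ell/2}\big(1-\tilde\pi(b)\big).$$
This is at most $2\tau$ if $\pi$ is pure, and at most $\rho^{\ell/2-1}$ otherwise. By Hoeffding's inequality [14], the second indicator in $G_k$ has expectation at most $2|A|e^{-rd^2/2}$. Hence, by (5),
$$\mathbb E^kG_k(\omega_t)\le n\ell\max\{2\tau,\rho^{\ell/2-1}\}+e^{-\ell}\quad\text{for all }t\ge0 .$$
For large $K_1$ the right side is at most $\epsilon/(4r)$. Therefore
$$\alpha_k\le\epsilon/4,\qquad\text{and}\qquad\Phi_k\le\epsilon/4\ \text{ at such a starting point}.\tag{8}$$

**Stakes.** Let $\omega$ be a history at which the spell continues. For each action $c_k$, define the *stake*
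$$b_k(\omega,c_k)=\phi_k(\omega)-\mathbb E\big[u_k(c)-g_k+\delta\phi_k(\omega c)\,\big|\,c_k\big].\tag{9}$$
It is the amount owed to player $k$ if she is to be indifferent. Clearly $b_k\le H+1$.

If $\phi_k(\omega)<H$, then every other record is within $d$ of $\pi^k_j$, so the others play $\tilde\pi^k$. In this case (6), (7) and (8) give $b_k\ge0$.

If $\phi_k(\omega)=H$, then $b_k\ge-1$. By (6) we again have $b_k\ge0$, unless some other record is more than $2d$ from $\pi^k_j$.

A record moves by at most $1/r$ per round. By (5), a negative stake is therefore followed by $\phi_k=H$ after each of the next $2\ell+2$ rounds of the spell, counting the round in which the stake arises.

**Tickets.** The stakes cannot be added up over a long spell, because they would be forgotten. We convert each of them into a fair bet on the actions of the others.

In each round of the spell, player $k$ receives a *ticket*. Immediately after that round its value is $b_k/\delta$. The ticket names an action of each other player $j$ for each of the next $2\ell+1$ rounds. For the first $2\ell$ rounds it names a most probable action of the member of $\Pi_j$ nearest to her current record. For the last round it names a different action. All choices follow a fixed rule.

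After each of these rounds, the value of the ticket is multiplied by $1/(\delta p)$ if all the others played as named, where $p$ is the prescribed probability of that event. Otherwise the ticket is discarded.

During the life of a ticket, a record moves by at most $d$. So player $j$ plays either uniformly or the perturbation of the member of $\Pi_j$ used in naming her actions. The named action thus has probability at least $1/|A_j|$ in each of the first $2\ell$ rounds, and at least $\tau/|A_j|$ in the last. The product of the probabilities $p$ is at least $\gamma$, and the value of a ticket never exceeds $2|b_k|/\gamma$ in modulus.

Let $\psi_k$ be the total value of $k$'s tickets. At every history of the spell, including the one at which it ends, we define
$$h_k=\phi_k+\psi_k .$$

**Lemma 3.** *The balances in a spell have the following properties.*

1. *While the spell continues, (1) holds with equality for every player and every action.*
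2. *At age $0$, the balance of the culprit is at most $\epsilon/4$ if the spell is not late, and at most $\ell+1$ if it is late. For $n=2$ this holds for both players.*
3. *We always have $0\le h_k\le Z-2\ell$. At the reset that ends the spell, $h_k\ge\ell$ for every player other than the caller.*
4. *Actions and balances are determined by the last $D=r+2\ell+2$ rounds, together with the age, the culprit and the lateness if the age is less than $D$.*

*Proof.* By Lemma 1, a ticket cannot survive all its $2\ell+1$ rounds without a reset. While the spell continues, every ticket therefore has another round to run. Its discounted expected value after that round equals its present value, whatever $k$ does. Hence
$$\delta\,\mathbb E[\psi_k(\omega c)\mid c_k]=\psi_k(\omega)+b_k(\omega,c_k).$$
Together with (9), this proves the first property.

At age $0$ there are no tickets, so the second property follows from (8). For $n=2$ each $\Pi_j$ is a singleton, and (8) applies to both players.

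A player holds at most $2\ell+2$ tickets. So $\psi_k\le(H+1)\Gamma$, which gives the upper bound in the third property. Her negative tickets total at least $-\Gamma$, and while she holds one we have $\phi_k=H=\ell+\Gamma$. Hence $h_k\ge\min\{\phi_k,\ell\}\ge0$.

Now consider the final reset and a player $k$ who is not the caller. Some player other than $k$ signals in this round. If the age exceeds $\ell/2$, that player warns, and $\Phi_k\ge G_k\ge\ell$. Otherwise the spell is late, by Lemma 2. In both cases $\phi_k\ge\ell$, and so $h_k\ge\ell$.

For the fourth property, note that tickets are at most $2\ell+1$ rounds old, and each is determined by the rounds from $r$ before its issue onwards. ∎

### E. Exact settlement of the balances

A block must honour the real-valued balance with which it opens, although a label can store only finitely many values. We assume inductively that, at the opening reset,
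$$0\le h_k\le Z-2\ell\ \text{ for all }k,\qquad h_k\ge\ell\ \text{ unless }k\text{ is the caller}.\tag{10}$$
This holds at time $0$. By Lemma 3 it also holds at the end of every spell.

The updates below involve a division by $\delta$. By (3), this raises a number in $[0,2Z]$ by at most $1/B$. The bounds that follow keep all balances in that range, so the divisions add between $0$ and $1$ over a whole block.

**The ramp** ($n=2$). A single player can end a spell, and her balance may then be close to zero. The ramp raises it without giving her a profitable deviation.

Let $k$ be the caller and $j$ the other player. In step $i=0,\dots,q-1$, player $j$ uses
$$p_i=(1-\theta_i)\pi^k_j+\theta_i\,c^k_j .$$
If the caller plays $c^k_k$ and the realized profile is $c$, the new balances are
$$h_k'=\frac{h_k+g_k-u_k(c^k_k,p_i)}{\delta},\qquad h_j'=\frac{h_j+g_j-u_j(c)}{\delta}.$$
Equality in (1) then holds for the caller's prescribed action and for every action of $j$. Moreover,
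$$g_k-u_k(c^k_k,p_i)\ge(1-\theta_i)\epsilon/2+\theta_i\eta/2 ,$$
so by (2) the caller's balance before step $i$ is at least $\chi_i$.

Any other action of the caller is a breach. By Lemma 3, the left side of (1) is then at most
$$-(1-\theta_i)\epsilon/2+\theta_i+\epsilon/4\ \le\ 2\theta_i\ \le\ \chi_i .$$
The first inequality is checked separately for $\theta_i\le1/2$ and $\theta_i>1/2$. Thus (1) holds throughout the ramp.

After the ramp the caller has at least $\chi_q\ge C$, and the other player has at least $\ell-q\ge C$. For every $n$, the balance $y$ before the draw therefore satisfies $C\le y_k\le Z-1$.

**The draw.** Number the players cyclically. Player $k-1$ plays $1$ with probability $y_k-\lfloor y_k\rfloor$, and $0$ otherwise. If the profile $c$ is realized, put
$$z_k=\lfloor y_k\rfloor+1[c_{k-1}\ne0],\qquad h'=\frac{z+g-u(c)}{\delta}.\tag{11}$$
Then $z\in\{C,\dots,Z\}^n$, and the left side of (1) equals $\mathbb E z_k=y_k$ for every action of player $k$. The balance has been rounded to integers without bias, and nobody influences her own rounding.

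**Label, transfer and call.** The *current string* is the code of $(z,c)$, as long as the bits written so far agree with it. A wrong bit can be written without a breach only if all players deviate together. In that event the current string becomes the bits already written, followed by zeros. The players are prescribed to write the current string and then to play the transfer and the call.

Each string thus specifies a complete sequence of pure profiles. We define the balances along this sequence from the string alone. They start from (11), for the pair that the string denotes, and follow the rule
$$h'=\frac{h+g-u(\text{profile played})}{\delta}.$$
This gives equality in (1) for the prescribed actions.

We next bound these balances. By (4), each written bit raises every balance by at least $1$, and each word of the transfer moves $h_k$ by at least $2$ in the direction $\varsigma_k$, apart from the divisions by $\delta$.

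- If $z_k\le Z/2$, then $h_k\ge C-1-(s+1)=2$ throughout the label and the transfer. From the start of the call onwards, $h_k\ge2J-\ell-1\ge\ell+2$. At the end, $h_k\le Z/2+B+1\le Z-2\ell$.
- If $z_k>Z/2$, then $h_k\ge Z/2-B\ge\ell+2$ throughout. At the end, $h_k\le Z+1+J-2J+(\ell+1)+1\le Z-2\ell$.

In particular, (10) holds at the reset that closes the block.

A unilateral deviation in these three parts is a breach, and for $n\ge3$ the deviator is the culprit. By Lemma 3, the left side of (1) is then at most $1+\epsilon/4\le2$ in the label and the transfer, and at most $\ell+2$ in the call. The bounds above show that (1) holds.

We have now defined actions and bounded balances after every history, and verified (1) everywhere. The strategies form a subgame-perfect equilibrium with payoff $x$.

### F. The memory length

Put $R=B+D$. Whether a round is a reset, and who its caller is, can be read from that round and the $2\ell-1$ rounds before it.

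Suppose first that none of the last $R$ rounds is a reset. By Lemma 2, the last block had a breach within its $B$ rounds. A spell of age at least $D$ is therefore in progress, and the last $D$ rounds determine the actions.

Otherwise, let $t_0$ be the last reset. The rounds since $t_0$ show whether a block or a spell is in progress. For a spell they also give the age, the culprit and the lateness. The only further information needed is the balance at $t_0$, which enters the draw and the current string.

To recover this balance, look for the previous reset among the $R$ rounds before $t_0$, and apply the same reasoning. There are two cases.

- Round $t_0$ closed a block. The balance is then determined by the string written in that block.
- Round $t_0$ ended a spell. The balance is then determined as in property 4 of Lemma 3.

Neither case refers to any earlier balance. Hence the last $2R+2\ell=O(\ln(1/\epsilon))$ rounds determine every prescribed action. In shorter histories the start of the game is visible. This completes the proof of Theorem 1. ∎

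## III. DISCUSSION

We have shown that the length of a punishment and the memory needed to carry it out can differ exponentially. Punishers need not count rounds, because a rare pattern in their own random play ends the punishment. Nobody needs to audit the punishment, because each debt becomes a short bet that is either lost or ends the spell and is paid in full. For payoffs at a fixed distance from the boundary of the feasible set, this gives an exact folk theorem with memory $O(\ln(1/\epsilon))$. The RPS game shows that no smaller order works for all games.

The restriction to the interior is used in the words $M_\varsigma$, which must move the balances in every direction. Efficient payoffs are covered only as limits, and our constant $K$ grows as the boundary is approached. For the same reason, Theorem 1 is not uniform in the limit $a\to2$ considered in [4], where the feasible triangle collapses to a segment. We do not know whether logarithmic memory suffices, in every game, to come within $\epsilon$ of the efficient frontier.

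The equilibria rely on exact indifference and on perfect observation of actions, and their probabilities depend on $\delta$. The theorem shows that a payoff can be sustained; it does not exclude other equilibria. It allows any number of players, but not anonymous random matching. The question raised in [4], whether a few committed players can impose cooperation on a whole population, is not settled by it.
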